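# When Treatment Changes Random Dropout, the Paired Pseudo-Observation Sensitivity Analysis Stays Asymptotically Valid for Γ > 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analyses for matched pairs with censored outcomes usually assume that treatment does not affect censoring. We ask whether the time-specific test of Lee and Lee (2024), which scores units by Kaplan–Meier pseudo-observations, needs this assumption. In our model each unit has an arbitrary censoring time unaffected by treatment, and also an independent dropout time whose unknown distribution depends only on its treatment arm. Under positivity and nondegeneracy conditions, we prove that the unmodified sensitivity analysis keeps its asymptotic level at every fixed bound $\Gamma>1$ on hidden bias, with no relation assumed between the two dropout distributions. The main step is a finite-population inequality showing that such dropout cannot amplify hidden bias. The conclusion depends on the choice of score: for every $\Gamma>1$, the same analysis with log-rank or Prentice–Wilcoxon scores can reject a true null hypothesis with probability tending to one. The restriction $\Gamma>1$ is also needed, since at $\Gamma=1$ a nominal 5% pseudo-observation test can have limiting size 7%.

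## 1 Introduction

### 1.1 Motivating Example

Lee and Lee (2024) studied social engagement and survival in 1,474 matched pairs from the Korean Longitudinal Study of Aging (KLoSA). They found evidence of an effect within four years that withstands a hidden bias of $\Gamma=1.6$. Their analysis takes each person's censoring time to be the same under treatment and control. In a panel survey this is open to doubt, because engagement may well affect whether a person keeps responding.

If it does, the scores are no longer fixed under the null hypothesis, and the usual argument for the worst-case $p$-value does not apply. There is also reason to fear that the two problems compound. A hidden bias of $\Gamma$ distorts both the deaths and the risk sets, so it can bring the hazard ratio between the arms close to $\Gamma^2$. Unequal dropout then changes the weight given to each time, and it pulls the pooled Kaplan–Meier curve toward the better-followed arm. Can a bias of $\Gamma$, helped by unequal dropout, pass for an effect that no bias of $\Gamma$ could explain?

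### 1.2 Our Contribution

Randomization tests for censored outcomes were developed under treatment-invariant censoring by Rosenbaum (2002) and Zhang and Rosenberger (2005). Sensitivity analyses for pairs have used the scores of O'Brien and Fleming (1987), as in Lu et al. (2018), and pseudo-observations, as in Lee and Lee (2024).

Unequal censoring has mostly been studied without hidden bias. Neuhaus (1993) handled it in two-sample permutation tests by studentizing. Closest to our question, Li and Small (2023) justified the log-rank test for a fixed population with noninformative, treatment-dependent censoring, and D'Agostino McGowan et al. (2026) inverted that test to obtain confidence intervals. Both papers assume randomized treatment. Bounds on survival curves under the marginal sensitivity model (Baitairian et al., 2026) concern a different model and different procedures. We know of no earlier result on whether paired sensitivity analyses with pooled survival scores tolerate treatment-dependent censoring.

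We combine the assignment model of Rosenbaum (1987), the arbitrary fixed censoring of Lee and Lee, and random dropout of the kind considered by Li and Small. Assuming that follow-up to the time of analysis does not vanish, we prove four results.

1. For the population version of the pseudo-observation score, the apparent bias under the null hypothesis never exceeds the true bound $\Gamma$ (Theorem 1).
2. For each fixed $\Gamma>1$, the time-specific test has asymptotic level $\alpha$, provided its scores are nondegenerate (Theorem 2).
3. Weighted log-rank scores satisfy the same population inequality when the ratio of the dropout curves is monotone. Without monotonicity, the log-rank and Prentice–Wilcoxon analyses can have limiting size one (Theorem 3).
4. The level guarantee fails at $\Gamma=1$ (Theorem 4).

All proofs are in Appendix A.

## 2 Notation and Review

### 2.1 Notation: Paired Censored Data with Dropout

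There are $I$ pairs of units $ij$, with treatment indicators $Z_{i1}+Z_{i2}=1$ and $V_i=Z_{i1}-Z_{i2}$. Unit $ij$ has potential survival times $s_{1ij},s_{0ij}$, realized survival time $S_{ij}$, and a censoring time $C_{ij}$ unaffected by treatment. We condition throughout on all $(s_{1ij},s_{0ij},C_{ij})$. Thus $C_{ij}$ may be shared within pairs and related in any way to survival or to hidden covariates.

Each unit also has a dropout time $O_{ij}\in(0,\infty]$. We observe
$$Y_{ij}=\min(S_{ij},C_{ij},O_{ij}),\qquad \Delta_{ij}=\mathbb 1\{S_{ij}\le\min(C_{ij},O_{ij})\}.$$
The null hypothesis $H_0(\tau)$ says that $\min(s_{1ij},\tau)=\min(s_{0ij},\tau)$ for every unit. Write $p=\Gamma/(1+\Gamma)$ and $\theta=2p-1$.

**Assumption 1 (hidden bias).** The $V_i$ are independent, with $1-p\le\Pr(V_i=1)\le p$.

**Assumption 2 (random dropout).** Given the assignments, the $O_{ij}$ are independent, and $O_{ij}\ge t$ with probability $G_{Z_{ij}}(t)$. The curves $G_0$ and $G_1$ are unknown.

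**Assumption 3 (positivity).** For some $\eta>0$, we have $G_0(\tau),G_1(\tau)\ge\eta$, and at least a fraction $\eta$ of the units have $\min(S_{ij},C_{ij})\ge\tau$.

The censoring model of Lee and Lee is the case $G_0=G_1=1$.

### 2.2 The Time-Specific Sensitivity Analysis

Let $\hat K$ be the pooled Kaplan–Meier estimate formed from deaths before $\tau$, and let $\hat K_{-ij}$ omit unit $ij$. The pseudo-observation is $q_{ij}=2I\hat K-(2I-1)\hat K_{-ij}$ (Andersen et al., 2003). Put $d_i=q_{i1}-q_{i2}$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The sensitivity analysis rejects $H_0(\tau)$ when the $d_i$ are not all zero and
$$\sum_i\big(d_iV_i-\theta|d_i|\big)\ \ge\ z_\alpha\Big\{(1-\theta^2)\sum_i d_i^2\Big\}^{1/2}.\tag{1}$$
As in Fogarty (2020), who treats a different composite null hypothesis, we begin with the expectation of the left side.

### 2.3 Population Scores

Assume $H_0(\tau)$. Let $t_1<\dots<t_n$ be the distinct values of $S_{ij}$ with $S_{ij}<\tau$ and $S_{ij}\le C_{ij}$. For each unit define
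$$R_k=\mathbb 1\{\min(S,C)\ge t_k\},\qquad R_k^+=R_k-\mathbb 1\{S=t_k\le C\},\qquad J_k=\mathbb 1\{O\ge t_k\}.$$
Of these, only $J_k$ is random. Let $\hat y_k$ and $\hat y_k^+$ be the averages of $J_kR_k$ and $J_kR_k^+$ over all $2I$ units, with expectations $y_k$ and $y_k^+$. The population score is
$$\psi=1+\sum_{k=1}^nJ_ke_k,\qquad e_k=\frac{R_k^+}{y_k^+}-\frac{R_k}{y_k}.\tag{2}$$
This is the usual first-order approximation to $q/\hat K$ (Graw et al., 2009; Bouaziz, 2021), which we verify for our setting in Appendix A.2.

Let $D_i=V_i(\psi_{i1}-\psi_{i2})$, and let $D$ denote $D_i$ for a uniformly chosen pair. Write $\nu_k$ for the fraction of units with $S=t_k\le C$. We measure the difference between the dropout curves by
$$\delta=\sum_k\nu_k\{G_1(t_k)-G_0(t_k)\}^2.$$
Finally, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

## 3 Validity under Treatment-Dependent Dropout

### 3.1 Dropout Does Not Amplify Hidden Bias

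**Theorem 1.** *Let $\Gamma>1$. Under $H_0(\tau)$ and Assumptions 1–3, for every $I$,*
$$E\big(D-\theta|D|\big)\ \le\ -\frac{\theta(1-\theta^2)^2\eta^3}{12}\,\delta.$$
*In particular, $E(D_+)\le\Gamma E(D_-)$.*

The ratio $E(D_+)/E(D_-)$ is the design sensitivity formula in Theorem 3 of Lee and Lee. Under the null hypothesis, then, that formula cannot exceed the true bound on the bias. The bound is attained when there is no dropout and every pair favors its higher-scoring unit with odds $\Gamma$.

The proof writes $E(D-\theta|D|)$ as a gain minus a loss. The gain arises because unequal dropout reweights the death times. The loss arises whenever the unit favored by the hidden bias ends up with the lower score. We show that the loss always covers the gain.

The argument uses a familiar oddity of pseudo-observations (Andersen and Pohar Perme, 2010). Once censoring has begun, deaths receive negative scores, and later deaths score no higher than earlier ones. Log-rank scores order deaths the other way.

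### 3.2 Level of the Time-Specific Test

In the next result the population, the assignment probabilities and the dropout curves may all change with $I$.

**Theorem 2.** *Fix $\Gamma>1$, $\eta>0$ and $\alpha\in(0,1/2)$. Suppose that $H_0(\tau)$ and Assumptions 1–3 hold for each $I$, and let $I\to\infty$.*

*(a) If $\liminf E(D^2)>0$, the rejection probability of test (1) has limit superior at most $\alpha$.*

*(b) If $\sqrt I\,\delta\to\infty$, the rejection probability tends to zero.*

Part (b) carries over to the overall test of Lee and Lee, which maximizes over a fixed number of time points. Its multivariate normal $p$-value is at least the time-specific $p$-value at the maximizing time. Its rejection probability therefore tends to zero if the conditions of (b) hold at each time point.

## 4 Two Limits of the Result

### 4.1 Log-Rank and Prentice–Wilcoxon Scores

For fixed weights $w_k\ge0$, let $\psi^w=\sum_kw_kJ_ke_k$, and define $D^w$ accordingly. Put $K_k=\prod_{l\le k}y_l^+/y_l$. The weights $y_k^+$ and $y_k^+K_{k-1}$ give population versions of the log-rank and Prentice–Wilcoxon scores.

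With $N_k$ units observed at risk and $o_k$ observed deaths at $t_k$, the sample scores are $\hat H(Y)-\Delta$ and $1-(1+\Delta)\tilde K(Y)$, where
$$\hat H(t)=\sum_{t_k\le t}\frac{o_k}{N_k},\qquad \tilde K(t)=\prod_{t_k\le t}\Big(1-\frac{o_k}{N_k+1}\Big).$$

**Theorem 3.** *Let $\Gamma>1$.*

*(a) Under $H_0(\tau)$ and Assumptions 1–3, if $G_1/G_0$ is monotone on $[0,\tau]$, then $E(D^w-\theta|D^w|)\le0$ for all nonnegative weights.*

*(b) For each of the two sample scores above, there is a sequence of populations with no treatment effect on survival, satisfying Assumptions 1–3 with fixed $\eta$, $G_0$ and $G_1$, in which test (1) with that score rejects with probability tending to one.*

Part (a) covers proportional dropout hazards. In the examples for (b), controls drop out early and treated units drop out later, with $G_1\ge G_0$ throughout. On those same populations, the rejection probability of the pseudo-observation test tends to zero by Theorem 2(b). The examples are small perturbations, so they do not show that the rank tests err greatly at ordinary sample sizes.

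### 4.2 The Randomization Test at Γ = 1

**Theorem 4.** *For every $c\in(1,5/4)$ and $\alpha\in(0,1/2)$, there is a sequence of paired randomized experiments with no treatment effect on survival, satisfying Assumptions 2–3 with fixed $\eta$ and $\liminf E(D^2)>0$, in which test (1) at $\Gamma=1$ has limiting rejection probability at least $1-\Phi(z_\alpha/\sqrt c)$.*

For $\alpha=0.05$, this bound approaches $0.0706$ as $c\to5/4$. The statistic is correctly centered, but the variance in (1) ignores the estimation of the scores. Jacobsen and Martinussen (2016) identified the corresponding term in pseudo-observation regression. For $\Gamma>1$, the proof of Theorem 2 shows that this term is either negligible or dominated by a negative mean.

## 5 Implications for the KLoSA Analysis

In their table of unadjusted worst-case $p$-values, Lee and Lee reject $H_0(\tau)$ at years 2, 4, 6 and 8 up to $\Gamma=1.5$, $1.6$, $1.3$ and $1.3$, respectively. Under the conditions of Theorem 2, these tests keep their large-sample justification even if engagement changes the dropout rate. No recalculation is required.

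At years 10, 12 and 14, the only tabulated rejections are at $\Gamma=1$, where Theorem 4 shows that no such guarantee exists. We have not reanalyzed the data or checked Assumption 2 for this cohort.

## 6 Discussion

A simpler way to accommodate Assumption 2 is to count only which unit dies first while both are under observation, as in Holt and Prentice (1974). Both units escape dropout until time $t$ with probability $G_0(t)G_1(t)$, whichever is treated, so Rosenbaum's bound for the sign test applies conditionally. That approach discards everything after a pair's first exit. Theorem 2 justifies a test that uses the later follow-up as well.

Our level guarantee is asymptotic, and we have not studied its accuracy by simulation. The treatment-dependent part of censoring must also be unrelated to prognosis, although the remaining part is unrestricted.

Three questions remain open. The first is whether Theorem 1 survives arbitrary dependence between the two dropout times in a pair. The second is how far the apparent bias can exceed $\Gamma$ for log-rank scores. The third is whether the results extend to sets with several controls.

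## Appendix A Technical Proofs

Write $f(x)=x-\theta|x|$, $G_{z,k}=G_z(t_k)$, $\bar z=1-z$, $p_1=p$ and $p_0=1-p$. At index zero, set $G_{z,0}=J_0=R_0^+=y_0^+=1$.

A unit's *death index* is $m$ if $S=t_m\le C$, and is $\infty$ if there is no such $m$. Set $G_{z,\infty}=J_\infty=0$. Other terms indexed by $\infty$ are omitted.

### A.1 Proof of Theorem 1

**Step 1: gain and loss.** Each $\Pr(V_i=1)$ is a mixture of $p$ and $1-p$. We may therefore generate the assignment in two stages. First label one unit of the pair *favored* ($F$) and the other *unfavored* ($U$), using the mixing probability. Then treat $F$ with probability $p$, independently of the labels.

Let $\xi=1$ if $F$ is treated and $\xi=-1$ otherwise, and put $W=\psi_F-\psi_U$. Then $D=\xi W$ and
$$f(D)=(\xi-\theta)W-2\theta W_-.\tag{A1}$$

Let $H_{F,k}=\sum_zp_zG_{z,k}$ and $H_{U,k}=\sum_zp_zG_{\bar z,k}$. By (2), the pooled mean of $J_ke_k$ is zero, so $H_{F,k}Ee_{F,k}+H_{U,k}Ee_{U,k}=0$. Hence there are numbers $b_k$ with
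$$Ee_{U,k}=H_{F,k}b_k,\qquad Ee_{F,k}=-H_{U,k}b_k.$$
Since $p(1-\theta)=(1-p)(1+\theta)=2p(1-p)$,
$$E(\xi-\theta)W=2p(1-p)\sum_k(G_{1,k}-G_{0,k})\,E(e_{F,k}+e_{U,k}).$$
Using $H_{F,k}-H_{U,k}=\theta(G_{1,k}-G_{0,k})$, we obtain
$$Ef(D)=2\theta(\mathcal G-EW_-),\qquad \mathcal G=\sum_kp(1-p)(G_{1,k}-G_{0,k})^2b_k.\tag{A2}$$
We must show that the loss $EW_-$ covers the gain $\mathcal G$.

**Step 2: layers.** Put $a_0=1$, $a_k=1/y_k^+-1/y_k\ge0$ and $\gamma_k=\prod_{l\le k}y_l/y_{l-1}^+$. The sequence $\gamma_k$ is nonincreasing, with $y_k=K_{k-1}\gamma_k$ and $y_k^+=K_k\gamma_k$. Telescoping gives $\sum_{k<m}a_k\gamma_k=\gamma_m/y_m$. Thus, for a unit with death index $m$ and any numbers $c_0,\dots,c_n$,
$$c_0+\sum_{k=1}^nc_ke_k=\sum_{k=0}^na_kR_k^+\Big(c_k-\frac{\gamma_k}{\gamma_m}c_m\Big).\tag{A3}$$
In particular, $\psi=\sum_{k=0}^na_k\psi^{(k)}$, where $\psi^{(k)}=R_k^+(J_k-J_m\gamma_k/\gamma_m)$.

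Code a unit's outcome as $X=-m$ if it is observed to die at $t_m$. Otherwise let $X=\max\{k:J_kR_k^+=1\}$. Then
$$\psi^{(k)}=\begin{cases}1-\gamma_k/\gamma_m,&X=-m<-k,\\0,&-k\le X<k,\\1,&X\ge k.\end{cases}$$
Every layer is nondecreasing in $X$. The layer differences within a pair therefore never have opposite signs, and
$$W_-=\sum_{k=0}^na_k\big(\psi_U^{(k)}-\psi_F^{(k)}\big)_+.\tag{A4}$$

**Step 3: dividing the gain between the two units.** Let $u\in\{p,1-p\}$ and $v=1-u$. For $h>0$ and $g\ge0$, put $\epsilon=(1-g/h)_+$ and
$$\ell(\epsilon)=\epsilon^2-\frac{\epsilon^3}{3},\qquad \lambda(\epsilon)=uv\,\ell(\epsilon),\qquad B_u(h,g)=h\,\frac{uv\epsilon^2-v\lambda(\epsilon)(1-v\epsilon)}{1-u\epsilon}.$$
Set $B_u(0,g)=0$.

**Lemma 1.**

*(i) For $\epsilon>0$, $B_u/(h\epsilon)$ is a nonnegative, nondecreasing function of $\epsilon$. In particular, $B_u$ is nonnegative and nonincreasing in $g$.*

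*(ii) $\partial_hB_u\le\min\{u,\ u\epsilon+v\lambda(\epsilon)\}$.*

*(iii) $B_u\le h\{u\epsilon-uv\lambda(\epsilon)\}$.*

*Proof.* Write $r=1-\epsilon$, $A=1-u\epsilon$ and $\tilde A=1-v\epsilon$. Part (i) follows from
$$B_u/(h\epsilon)=uv\epsilon\{1-v(1-\epsilon/3)\tilde A\}/A.$$
Part (iii) follows from $v\epsilon\le A$ and $\tilde A/A\ge u$.

For (ii), it suffices to consider $h>g$. Write $B_u=B_u^0-h\chi$, where
$$B_u^0(h,g)=\frac{uv(h-g)^2}{ug+vh},\qquad \chi=\frac{uv^2\ell\tilde A}{A}.$$
Using $A\tilde A=r+uv\epsilon^2$, differentiation gives
$$\partial_hB_u^0=u\Big(1-\frac{r^2}{A^2}\Big),\qquad \partial_h(h\chi)=\frac{uv^2}{A^2}\big\{\ell(2ur+uv\epsilon^2)+r\ell'A\tilde A\big\}\ge0.\tag{A5}$$
This proves $\partial_hB_u\le u$.

Next, $A^2-r=\epsilon(1-2u+u^2\epsilon)\le v^2\epsilon$, so $\partial_hB_u^0-u\epsilon\le uv^2r\epsilon/A^2$. On the other hand,
$$2ur+uv\epsilon^2+A^2=v+ur(2+r)\ge r(2-r)=r(1+\epsilon).$$
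We also have $A\tilde A\ge r$, $(1+\epsilon)\ell\ge\epsilon^2$ and $\ell'\ge\epsilon$. Hence
$$\partial_h(h\chi)+v\lambda\ \ge\ \frac{uv^2r}{A^2}\{(1+\epsilon)\ell+r\ell'\}\ \ge\ \frac{uv^2r\epsilon}{A^2}.$$
Combining the two bounds proves (ii). $\square$

Define $\lambda_{z,k}=\lambda\{(1-G_{\bar z,k}/G_{z,k})_+\}$ and
$$\varphi_{F,k}=\sum_zp_zG_{z,k}\lambda_{z,k},\qquad \varphi_{U,k}=\sum_zB_{p_z}(G_{\bar z,k},G_{z,k}).$$
Each sum has at most one nonzero term, and both vanish at $k=0$. The definition of $B_u$ gives
$$\varphi_{U,k}H_{F,k}+\varphi_{F,k}H_{U,k}=p(1-p)(G_{1,k}-G_{0,k})^2.$$
Therefore
$$\mathcal G=E\sum_k(\varphi_{U,k}e_{U,k}-\varphi_{F,k}e_{F,k}).\tag{A6}$$

**Lemma 2.** *For each $z$, both $(1-\lambda_{z,k})/\gamma_k$ and $(1-\lambda_{z,k}-G_{\bar z,k})/\gamma_k$ are nondecreasing in $k$.*

*Proof.* Put $h=G_{z,k}$, $g=G_{\bar z,k}$, $r=\min(1,g/h)$ and $\lambda=\lambda_{z,k}$. Stars denote the values at $k+1$. Both numerators are nonnegative, because $\lambda\le1-r\le1-g$. If $r_*\ge r$, neither numerator decreases and we are done.

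Suppose that $r_*<r$. Let $s$ be the expected number of units with $R_k^+=1$ in arm $\bar z$, divided by the corresponding number in arm $z$. Assumption 1 gives $s\ge1/\Gamma$. Since $R_{k+1}\le R_k^+$,
$$\frac{\gamma_{k+1}}{\gamma_k}=\frac{y_{k+1}}{y_k^+}\le\frac{g_*s+h_*}{gs+h}\le\frac{r_*s+1}{rs+1}\le\frac{r_*+\Gamma}{r+\Gamma}=:\frac1\rho.$$

The function $\{1-\lambda(\epsilon)\}/\{1-(1-p)\epsilon\}$ is nondecreasing, because $\lambda'\le1-p$ and $\lambda(\epsilon)\le(1-p)\epsilon$. Its denominator is proportional to $1-\epsilon+\Gamma$, so $\rho(1-\lambda_*)\ge1-\lambda$. Also, $\rho g_*\le\rho r_*h\le rh\le g$. Subtracting gives $\rho(1-\lambda_*-g_*)\ge1-\lambda-g$. Both claims follow. $\square$

**Step 4: one pair and one layer.** Fix $k$, a pair and its labels. Let $m$ and $j$ be the death indices of $F$ and $U$, and put $\rho_l=\gamma_k/\gamma_l$. Define
$$L_k=E\big\{(\psi_U^{(k)}-\psi_F^{(k)})_+\mid\text{pair, labels}\big\},$$
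$$Q_{F,k}=R_{F,k}^+(\varphi_{F,k}-\rho_m\varphi_{F,m}),\qquad Q_{U,k}=R_{U,k}^+(\varphi_{U,k}-\rho_j\varphi_{U,j}).$$
By (A3), (A4) and (A6),
$$EW_--\mathcal G=\sum_{k=0}^na_kE(L_k+Q_{F,k}-Q_{U,k}).\tag{A7}$$

Call the arm with the smaller $G_{z,k}$ *low* and the other *high*, breaking ties arbitrarily. Denote their dropout curves by $g_l$ and $h_l$ for $l\ge k$; these curves may cross later. Let $u$ be the probability that $F$ is in the low arm. Put $v=1-u$, $\epsilon=1-g_k/h_k$, $\lambda=\lambda(\epsilon)$ and $B=B_u$.

**Lemma 3.** *We have $L_k+Q_{F,k}-Q_{U,k}\ge0$. If either unit has $\min(S,C)\ge\tau$, the left side is at least $\eta uv\lambda$.*

*Proof.* Call a unit *in* if $R_k^+=1$ and *out* otherwise. If both are out, all three terms vanish. In the other cases we claim that
$$L_k+Q_{F,k}\ge\begin{cases}u(h_k-h_j),&\text{only }U\text{ in},\\ v\lambda(h_k-h_m),&\text{only }F\text{ in},\\ v\lambda(h_k-h_m)+u(1-g_k)(h_k-h_j)+ug_m(h_m-h_j)_+,&\text{both in}.\end{cases}\tag{A8}$$

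If $U$ is in and belongs to the high arm, its layer score is 1 with probability $h_k-h_j$. This gives the first line. If both are in, the same event, together with $F$ dropping out before $t_k$, contributes $u(1-g_k)(h_k-h_j)$ to $L_k$. When $F$ is in and $m=\infty$, we have $Q_{F,k}=v\lambda h_k$, and (A8) follows.

Now let $F$ be in with $m<\infty$. Consider the event that $F$ is in arm $z$ and is observed to die. It has probability $p_zG_{z,m}$, is disjoint from the event just used, and gives $\psi_F^{(k)}=1-\rho_m$. By the independence of the dropout times, the conditional mean of $(\psi_U^{(k)}-\psi_F^{(k)})_+$ on this event is
$$\begin{cases}\rho_m-1,&U\text{ out},\\ \rho_m-1+G_{\bar z,k}-\rho_jG_{\bar z,j},&U\text{ in},\ j\le m,\\ \rho_m-1+G_{\bar z,k}-\rho_mG_{\bar z,j},&U\text{ in},\ j>m.\end{cases}$$

By Lemma 2, the first two expressions are at least $\rho_m\lambda_{z,m}-\lambda_{z,k}$. For the second, this follows from
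$$\rho_m(1-\lambda_{z,m})-\rho_jG_{\bar z,j}\ \ge\ \rho_j(1-\lambda_{z,j}-G_{\bar z,j})\ \ge\ 1-\lambda_{z,k}-G_{\bar z,k}.$$
The third expression exceeds its value at $j=m$ by at least $G_{\bar z,m}-G_{\bar z,j}$.

Multiply these bounds by $p_zG_{z,m}$, sum over $z$, and add $Q_{F,k}$. The terms involving $\lambda_{z,\cdot}$ reduce to
$$\sum_zp_z\lambda_{z,k}(G_{z,k}-G_{z,m})=v\lambda(h_k-h_m).$$
When $U$ is in and $j>m$, the low arm supplies the additional term $ug_m(h_m-h_j)$. This proves (A8).

If $U$ is out, then $Q_{U,k}=0$ and the first assertion follows. Otherwise $Q_{U,k}\le B(h_k,g_k)-B(h_j,g_j)$, and we apply Lemma 1(i)–(ii) in three cases, using $\epsilon\le1-g_k$.

*Case 1: $F$ is out.* Then $Q_{U,k}\le u(h_k-h_j)$, which is the first line of (A8).

*Case 2: both are in and $j\le m$.* Then
$$Q_{U,k}\le B(h_k,g_k)-B(h_j,g_k)\le\{u(1-g_k)+v\lambda\}(h_k-h_j).$$
The third line of (A8) exceeds this by $v\lambda(h_j-h_m)\ge0$.

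*Case 3: both are in and $j>m$.* Put $s=1-g_k+g_m\in[0,1]$. We have $B(h_m,g_k)\le sB(h_m,g_m)$. Indeed, the left side vanishes if $g_k\ge h_m$. Otherwise Lemma 1(i) applies, and $(h_m-g_k)/(h_m-g_m)\le s$. Consequently,
$$\begin{aligned}Q_{U,k}&\le\{B(h_k,g_k)-B(h_m,g_k)\}+s\{B(h_m,g_m)-B(h_j,g_m)\}\\&\le\{u(1-g_k)+v\lambda\}(h_k-h_m)+su(h_m-h_j),\end{aligned}$$
which equals the third line of (A8).

For the second assertion, a unit with $\min(S,C)\ge\tau$ is in and has death index $\infty$. If $U$ is in and $j=\infty$, then (A8) gives $L_k+Q_{F,k}\ge u\epsilon h_k$, and Lemma 1(iii) leaves a surplus of $uv\lambda h_k$. Otherwise $F$ is in and $m=\infty$. The surplus is then at least $v\lambda h_k$ if $U$ is out, and at least $v\lambda h_j$ with $j<\infty$ if $U$ is in. Each of these is at least $\eta uv\lambda$. $\square$

The second assertion of Lemma 3 applies to at least a fraction $\eta$ of the pairs. Moreover, for $k\ge1$,
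$$a_k\ge y_k-y_k^+\ge\eta\nu_k,\qquad \lambda\ge\tfrac23uv(G_{1,k}-G_{0,k})^2,\qquad uv=\tfrac14(1-\theta^2).$$
Thus (A7) gives $EW_--\mathcal G\ge(1-\theta^2)^2\eta^3\delta/24$, and (A2) completes the proof. $\square$

### A.2 Proof of Theorem 2

We use one standard fact. For $I$ independent real random variables, not necessarily identically distributed, the expected supremum distance between their empirical distribution function and its mean is at most an absolute constant times $I^{-1/2}$ (Shorack and Wellner, 1986, Chapter 25). Applied to the outcome codes in each arm, it shows that $\hat y_k-y_k$ and $\hat y_k^+-y_k^+$ are uniformly $O_P(I^{-1/2})$. Also, $y_k\ge y_k^+\ge\eta^2$, so $\psi$ and $\sum_k|e_k|$ are uniformly bounded.

**Step 1: approximating the scores.** Define $\hat\psi$ and $\hat D_i$ by using $\hat y$ in (2). Deleting a unit multiplies $\hat K$ by
$$1-\frac{o_k}{(N_k-1)(N_k-o_k)}$$
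for each $t_k$ that it is seen to survive, and by $1+1/(N_m-1)$ if it is seen to die at $t_m$. Expanding the product gives $\hat K_{-ij}/\hat K=1-(\hat\psi_{ij}-1)/(2I)+O_P(I^{-2})$. Hence $q_{ij}/\hat K=\hat\psi_{ij}+O_P(I^{-1})$, uniformly over units.

Regard $\psi$ as a function of $X$, with $\psi(0)=1$. Let $\hat P_x$ be the fraction of units with $X=x$, and put $P_x=E\hat P_x$. For $-n<x\le n$, the increments of $\psi$ are
$$\beta_x=\psi(x)-\psi(x-1)=\mathbb 1\{x=0\}+c_xP_{-x},$$
where $c_k=1/(y_ky_k^+)$ for $k\ge1$ and $c_{-k}=1/(y_k^+y_{k+1})$ for $k\ge0$. The same formulas hold with hats.

The $c_x$ lie in $[1,\eta^{-4}]$ and are monotone on each side of zero. Summation by parts therefore gives $\max_x|\hat\psi(x)-\psi(x)|=O_P(I^{-1/2})$. Writing $\mu=Ef(D)$, we conclude that
$$\frac{1}{I\hat K}\sum_i(d_iV_i-\theta|d_i|)=\mu+O_P(I^{-1/2}),\qquad \frac{1}{I\hat K^2}\sum_id_i^2=ED^2+o_P(1).\tag{A9}$$
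Together with Theorem 1, this proves (b).

For (a), it suffices to consider subsequences along which $\mu$ converges. A negative limit is handled by (A9). By Theorem 1, the only other possibility is $\mu\to0$, which we now assume.

**Step 2: moments when $\mu\to0$.** Theorem 1 gives $\delta\to0$. Hence
$$\delta_1:=\sum_k\nu_k|G_{1,k}-G_{0,k}|\le\sqrt\delta\to0.$$
In arm $z$ we have $EJ_kJ_l=G_{z,\max(k,l)}$. Changing a unit's arm therefore changes the first two moments of its score by at most a constant times $\sum_k|G_{1,k}-G_{0,k}||e_k|$. The average of $|e_k|$ over units is $O(\nu_k)$. It follows that the first two moments of $W$ given $\xi=1$ and given $\xi=-1$ differ by $O(\delta_1)$. Thus
$$E(\xi-\theta)W\to0,\qquad E(\xi-\theta)^2W^2=(1-\theta^2)ED^2+o(1).$$
Since $\theta>0$, (A1) gives $EW_-\to0$. By boundedness,
$$Ef(D)^2=(1-\theta^2)ED^2+o(1).\tag{A10}$$

**Step 3: estimating the scores has a negligible effect.** Let $X_{iT}$ and $X_{iC}$ be the codes of the treated and control units of pair $i$, and put
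$$A_{ix}=f\big(\mathbb 1\{X_{iT}\ge x\}-\mathbb 1\{X_{iC}\ge x\}\big).$$
Let $\hat A_x$ be its average over pairs and $\bar A_x=E\hat A_x$. Each $A_{ix}$ is a fixed linear combination of tail indicators of $X_{iT}$, $X_{iC}$ and their minimum. Hence $\max_x|\hat A_x-\bar A_x|=O_P(I^{-1/2})$.

We claim that $\zeta:=\sum_xP_{-x}|\bar A_x|\to0$. As in (A1),
$$\bar A_x=E(\xi-\theta)\big(\mathbb 1\{X_F\ge x\}-\mathbb 1\{X_U\ge x\}\big)-2\theta\Pr(X_F<x\le X_U).$$
Since $P_{-x}\le\beta_x$, the second term contributes at most $2EW_-$ to $\zeta$.

For a unit with death index $m$, the indicator $\mathbb 1\{X\ge x\}$ equals $R_x^+(J_x-J_m)$ if $x\ge1$, and $1-J_m\mathbb 1\{m>-x\}$ if $x\le0$. The first term is therefore at most $\delta_1+|G_{1,x}-G_{0,x}|$ in absolute value for $x\ge1$, and at most $\delta_1$ for $x\le0$. As $P_{-k}\le\nu_k$, it contributes at most $2\delta_1$. This proves the claim.

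Both $\psi$ and $\hat\psi$ are nondecreasing in $X$, so $f(D_i)=\sum_x\beta_xA_{ix}$ and $f(\hat D_i)=\sum_x\hat\beta_xA_{ix}$. The average of $f(\hat D_i)-f(D_i)$ is thus
$$\sum_x(\hat c_x-c_x)\hat P_{-x}\hat A_x+\sum_xc_x(\hat P_{-x}-P_{-x})\bar A_x+\sum_xc_x(\hat P_{-x}-P_{-x})(\hat A_x-\bar A_x).$$

The first sum is $O_P\{I^{-1/2}(\zeta+I^{-1/2})\}$. The second has mean zero and variance $O(\zeta/I)$. The third has the form $I^{-2}\sum_{i,i'}\kappa_{ii'}$, where $\kappa_{ii'}$ is a uniformly bounded function of pairs $i$ and $i'$. For $i\ne i'$, it has conditional mean zero given either pair, so the third sum is $O_P(I^{-1})$. The total is $o_P(I^{-1/2})$.

**Step 4: the level.** After division by $\hat K\sqrt I$, rejection requires
$$I^{-1/2}\sum_i\{f(D_i)-Ef(D_i)\}+\sqrt I\mu\ \ge\ z_\alpha\{(1-\theta^2)ED^2\}^{1/2}+o_P(1).$$
Here $\mu\le0$ by Theorem 1, and the summands are independent and bounded. By (A10), the variance of the centered term is at most $(1-\theta^2)ED^2+o(1)$.

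Pass to a subsequence along which this variance and $ED^2$ converge. If the limiting variance is positive, the Lindeberg central limit theorem bounds the limiting rejection probability by $\alpha$. If it is zero, Chebyshev's inequality gives the limit zero. $\square$

### A.3 Proof of Theorem 3

Put $W^w=\psi_F^w-\psi_U^w$. The derivation of (A2) is linear in the weights, so
$$Ef(D^w)=2\theta\Big\{\sum_kw_kB_u^0(h_k,g_k)Ee_{U,k}-EW^w_-\Big\}.\tag{A11}$$
Here $g_k\le h_k$ are the two dropout curves, and $u$ is the probability that $F$ is in the low arm. In both parts below, the same arm is low throughout.

**(a)** The sequence $\epsilon_k=1-g_k/h_k$ is nondecreasing. So is $\sigma_k=v\epsilon_k^2/(1-u\epsilon_k)$, and $\sigma_k\le\epsilon_k\le1-g_k$.

On the event that $F$ is in the low arm, generate its dropout indicators as $J_{F,k}=\mathbb 1\{\Xi>1-g_k\}$, with $\Xi$ uniform on $(0,1)$. Let $\kappa=\min\{k:\Xi\le\sigma_k\}$, with $\min\emptyset=\infty$. Then $J_{F,k}=0$ for $k\ge\kappa$. On this event,
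$$W^w_-\ \ge\ \sum_{k\ge\kappa}w_kJ_{U,k}e_{U,k}.$$
Indeed, the right side is zero unless $U$ is observed at risk at $t_\kappa$. In that case, the part of its score accrued before $t_\kappa$ is $\sum_{1\le k<\kappa}w_ka_k$, which is at least $\psi_F^w$.

Taking expectations gives $EW^w_-\ge\sum_kw_ku\sigma_kh_kEe_{U,k}$. Since $u\sigma_kh_k=B_u^0(h_k,g_k)$, the expression (A11) is nonpositive.

**(b)** Take $u=1-p$ and $g=1/2$. Since $(ug+v)^2\ge9/16>g$, formula (A5) gives $\partial_hB_u^0(1,g)>u(1-g)$. We can therefore choose $h\in(1/2,1)$ with
$$\Lambda:=B_u^0(1,g)-B_u^0(h,g)-u(1-g)(1-h)>0.$$
Controls drop out at time $3/2$ with probability $1-g$, and treated units drop out at time $7/2$ with probability $1-h$. There is no other dropout. Set $C=\tau=6$ for all units.

In each pair a designated unit $F$ is treated with probability $p$. For constants $\omega,s\in(0,1)$, use the following population, with fractions rounded and all death times distinct.

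- In a fraction $\omega$ of the pairs, $U$ dies in $(4,5)$ and $F$ survives beyond time 6.
- In the remaining pairs, $U$ dies in $(0,1)$. In a fraction $s$ of these, $F$ survives beyond time 6, and in the others it dies in $(2,3)$.

Take $s=1/e$ and $x=1$ for the log-rank score. Take $s=1/2$ and $x=1/4$ for the Prentice–Wilcoxon score. Let $I\to\infty$ and then $\omega\to0$. The pooled survival curve $K$ tends to $1/2$ at time 1 and to $s/2$ at times 3 and 5. For either score, surviving through $(2,3)$ therefore adds $x+o(1)$, surviving through $(4,5)$ adds $o(1)$, and dying in $(4,5)$ subtracts $x+o(1)$.

In pairs of the second kind, $U$ is observed to die first and has the lower score, so $W_-^w=0$. In pairs of the first kind, $W_-^w=x+o(1)$ if $F$ is the control and both units drop out, and $W_-^w=o(1)$ otherwise. Hence
$$EW_-^w=\omega\{u(1-g)(1-h)x+o(1)\}.$$
The sum in (A11) equals $\omega\{B_u^0(1,g)x-B_u^0(h,g)x+o(1)\}$. Thus
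$$Ef(D^w)=2\theta\omega\{x\Lambda+o(1)\}.$$

Fix $\omega$ small enough that $\liminf_IEf(D^w)>0$. Summation by parts, as in Appendix A.2, shows that $\hat H$ differs from its population version by $o_P(1)$ uniformly. Since the death times are distinct, $\tilde K=\exp(-\hat H)+O_P(I^{-1})$, and the corresponding population relation also holds. The sample scores therefore equal $\psi^w+o_P(1)$ uniformly.

With probability tending to one, the left side of (1) then exceeds a fixed positive multiple of $I$, while the right side is $O_P(\sqrt I)$. $\square$

### A.4 Proof of Theorem 4

Set $C=\tau=4$. In a fraction $\omega$ of the pairs, one unit dies at time 1 and the other at time 3. All other units survive beyond time 4. Treated units drop out at time 2 with probability $2/3$, and there is no other dropout.

Let $\hat\pi_k$ and $\hat\pi_k^+$ be the treated shares of the observed risk set just before and just after the deaths at $t_k$. Both converge to $\pi_k=G_{1,k}/(G_{1,k}+G_{0,k})$, where $\pi_1=1/2$ and $\pi_2=1/4$. From (2),
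$$I^{-1}\sum_i\hat D_i=4\sum_{k=1}^2(\hat\pi_k^+-\hat\pi_k).$$
Linearizing the four ratios turns this into $I^{-1}\sum_iD_i'+o_P(I^{-1/2})$, where
$$D'=2\sum_{k=1}^2\big\{(1-\pi_k)J_{T,k}e_{T,k}-\pi_kJ_{C,k}e_{C,k}\big\}$$
and $T,C$ denote the treated and control units. Under randomization, each $D_i'$ has mean zero. By Step 1 of Appendix A.2, which does not require $\Gamma>1$, the standardized statistic in (1) is asymptotically normal with mean zero and variance $\lim_I E(D'^2)/E(D^2)$.

In pairs with no deaths before $\tau$, both $D$ and $D'$ are $O(\omega)$. In the other pairs, their values up to $O(\omega)$ are as follows.

| Unit that would die at time 3 | Probability | $D$ | $D'$ |
|---|---|---|---|
| Treated, drops out | $1/3$ | $1$ | $1$ |
| Treated, death observed | $1/6$ | $-1/2$ | $-5/4$ |
| Control | $1/2$ | $1/2$ | $-1/4$ |

Hence $E(D^2)=\omega/2+O(\omega^2)$ and $E(D'^2)=5\omega/8+O(\omega^2)$. Their ratio tends to $5/4$ as $\omega\to0$, so it exceeds $c$ for some fixed $\omega>0$. $\square$
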